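\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\svec}{{\bf s}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the Effective Indegree of Linear Threshold Networks with Few Observation Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a small number of observation nodes implies about the connections of a recurrent neural network with binary states and linear threshold update functions. Such a network can have arbitrarily large indegree and still be observable from one node. We prove that it is nevertheless close to a network of bounded degree. For every $\varepsilon>0$ there are $J$ and $c>0$ such that, in any $n$-node network observable from at most $cn$ nodes, keeping only the $J$ strongest inputs of each node changes on average at most $\varepsilon n$ components of the successor of a uniformly random state. The real weights, the thresholds, and the wiring are arbitrary, and $J$ and $c$ depend only on $\varepsilon$. Consequently, a network needs linearly many observation nodes if every weight is at most a small absolute constant times the Euclidean norm of the weight vector of its node. This covers all networks with weights $\pm1$ and sufficiently large indegrees. In contrast, for $K=3,5,7$ and every multiple $n$ of $K+1$, we construct a network with weights $\pm1$ and indegree $K$ that is observable from one node.
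\end{abstract}

\section{Introduction}\label{sec:intro}
A dynamical system is observable if its measured outputs determine its initial state \cite{Kalman}. In a large network, such as a neural circuit or a gene regulatory network, usually only some of the nodes can be measured, and the others must be inferred through their effect on these observation nodes \cite{Liu}. The number of observation nodes required thus depends on how the nodes are coupled. One might expect rich coupling to help, because a node that collects many inputs carries information about all of them.

For Boolean networks (BNs), graph-theoretic methods have been developed to test observability and to select observation nodes for a given network \cite{Laschov,Weiss}. Sun, Ching, and Akutsu \cite{Sun24} instead derived bounds for whole classes of networks. Building on the entropy analysis in \cite{Guo}, they showed that AND-OR networks and nested canalyzing networks of fixed indegree need linearly many observation nodes, whereas one node can suffice for XOR networks. Their linear lower bounds come from the bias of the individual update functions, and give nothing when these functions are balanced. Related class-level results concern control nodes in threshold networks \cite{Fok} and observation nodes in leaky-ReLU networks \cite{Leaky}.

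Recently, the same authors \cite{Sun26} considered $K$-linear threshold ($K$-LT) networks, in which each node is a threshold function of exactly $K$ relevant inputs. For $K\geq4$ and $n=hK$, with $h$ odd and coprime to $K$, they constructed an $n$-node $K$-LT network that is observable from one node. Hence large indegree is no obstacle to observability. However, each node of this network copies one particular input on all but two of its $2^K$ input patterns. The other $K-1$ inputs are relevant, but they almost never matter.

This leads to the question studied here: \emph{can a threshold network be observed from few nodes if its nodes make real use of many inputs?} We show that it cannot. The reason is not visible at any single node, since the majority of an odd number of inputs is balanced and loses no entropy by itself. For the same reason, the answer does not follow from the theorems that approximate one Boolean or threshold function by a function of few variables \cite{Friedgut,DS}. Those theorems assume a bound on the total influence of the function, while our hypothesis concerns only the joint behavior of the nodes.

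The contributions are as follows.
\begin{itemize}
\item[(i)] Every linear threshold network that is observable from at most $c(\varepsilon)n$ nodes can be pruned to indegree and outdegree at most $J(\varepsilon)$, with expected error at most $\varepsilon$ per node in one update of a uniformly random state (Theorem~\ref{thm:main}). No assumption is made on the weights, thresholds, or wiring. This is our main result.
\item[(ii)] There are absolute constants $\tau,c>0$ such that a network needs more than $cn$ observation nodes if no weight exceeds $\tau$ times the norm of the weight vector of its node (Theorem~\ref{thm:regular}). To our knowledge, no linear lower bound was known for this class, or even for signed majority networks of large odd indegree. We also give best-case upper bounds for this class (Proposition~\ref{prop:upper}).
\item[(iii)] The nodes need not be close to copies. For $K=3,5,7$ and every multiple $n$ of $K+1$, there is a signed majority network of indegree $K$ that is observable from one node. We also remove the conditions on $h$ from the construction in \cite{Sun26} (Theorem~\ref{thm:single}).
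\end{itemize}

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:single} gives the constructions with one observation node, Section~\ref{sec:few} proves the main result, and Section~\ref{sec:regular} treats networks without dominant weights. Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} lists the notation.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering\small
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Definition}\\
\hline
$\llbracket a,b\rrbracket$ & The set $\{a,a+1,\ldots,b\}$\\
$\sgn(z)$ & $1$ if $z\geq0$ and $-1$ otherwise; componentwise for vectors\\
$\|\vvec\|$, $\|\vvec\|_1$ & The Euclidean norm and the $\ell_1$ norm\\
$\|A\|_{\rm op}$, $\|A\|_F$ & The operator norm and the Frobenius norm\\
$\langle A,B\rangle$ & The inner product $\sum_{i,j}A_{ij}B_{ij}$\\
$H(\cdot)$ & Shannon entropy in bits\\
$\partial_jf$ & The discrete derivative $\frac12(f|_{x_j=1}-f|_{x_j=-1})$\\
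\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:problem}
Consider the synchronous network
\begin{eqnarray*}
x_i(t+1)&=&F_i(\xvec(t))=\sgn\bigl(s_i(\xvec(t))\bigr),\quad i\in\llbracket1,n\rrbracket,\\
y_l(t)&=&x_{\phi(l)}(t),\quad l\in\llbracket1,m\rrbracket,
\end{eqnarray*}
where $\xvec(t)\in\{\pm1\}^n$, $s_i(\xvec)=\wvec_i\cdot\xvec-\theta_i$, $\wvec_i=(w_{i1},\ldots,w_{in})\in\mathbb R^n$, and $\theta_i\in\mathbb R$. We call $F$ an \emph{LT network}, and a \emph{$K$-LT network} if every $F_i$ has exactly $K$ relevant inputs. The nodes $\phi(1),\ldots,\phi(m)$ are the observation nodes.

An initial state is \emph{identified} if no other initial state produces the same output sequence. The network is \emph{observable} if all initial states are identified. Since the state space is finite, a finite horizon then suffices. Let $m^\star(F)$ be the least number of observation nodes that makes $F$ observable. As in \cite{Sun24,Sun26}, a \emph{general lower bound} on $m^\star$ holds for every network of a class, and a \emph{best-case upper bound} holds for at least one.

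A \emph{pruning} of $F$ is obtained by setting some weights to zero, leaving the other weights and the thresholds unchanged. For each node $i$, order the inputs by decreasing $|w_{ij}|$, breaking ties arbitrarily, and let $r_{ij}\in\llbracket1,n\rrbracket$ be the position of $j$. The pruning $F^{(J)}$ keeps the weights with $r_{ij}\leq J$. In all probabilities and expectations, $\xvec$ is uniform on $\{\pm1\}^n$. The distance between two networks is
\[
\dist(F,G)=\frac1n\sum_{i=1}^n\Pr[F_i(\xvec)\neq G_i(\xvec)].
\]
Our objective is to show that $\dist(F,F^{(J)})$ is small when $m^\star(F)/n$ is small, for a value of $J$ that does not depend on $F$ or $n$.

\begin{remark}
The states in \cite{Sun26} are $0$ and $1$. The substitution $x\mapsto2x-1$ rescales all weights by one factor and shifts the thresholds, so the two models are equivalent. In the $0/1$ encoding, pruning an input means replacing it by its mean $1/2$.
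\end{remark}

\section{Linear Threshold Networks with One Observation Node}\label{sec:single}
We begin with examples that limit what a general theorem can assert. Consider the following 3-LT network:
\begin{eqnarray*}
x_1(t+1)&=&\sgn(-x_1(t)+x_3(t)-x_4(t)),\\
x_2(t+1)&=&\sgn(x_1(t)-x_2(t)-x_4(t)),\\
x_3(t+1)&=&\sgn(x_2(t)-x_3(t)-x_4(t)),\\
x_4(t+1)&=&\sgn(x_1(t)+x_2(t)+x_3(t)).
\end{eqnarray*}
Each node weighs its three inputs equally. With $y(t)=x_1(t)$, the initial state is
\[
\xvec(0)=\bigl(y(0),\ y(4),\ -y(2),\ -\sgn(y(1)-y(3)+y(5))\bigr).
\]
This is the smallest case of Theorem~\ref{thm:single}(b). To obtain larger networks we arrange blocks in a ring, as in \cite{Sun26}, but let consecutive blocks undo each other.

\begin{proposition}\label{prop:ring}
Let $M$ be a bijective $K$-LT network with $b$ nodes such that $M^{-1}=\pm M$. Suppose that $m^\star(PM)=1$ for some coordinate permutation $P$. Then, for every $h\geq1$, there is a $K$-LT network $F$ with $hb$ nodes and $m^\star(F)=1$ whose update functions are those of $M$, up to sign and renaming of variables.
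\end{proposition}
\begin{proof}
Divide the state into $h$ blocks of length $b$, and set $\xvec^{(j+1)}(t+1)=G_j(\xvec^{(j)}(t))$, with block indices modulo $h$. For $j<h$, let $G_j=M$ if $j$ is odd and $G_j=M^{-1}$ if $j$ is even. Let $G_h=PM$ if $h$ is odd, and $G_h=P'M^{-1}$ if $h$ is even, where $P'$ is the cyclic shift of all $b$ coordinates.

Then $\xvec^{(1)}(t+h)=G(\xvec^{(1)}(t))$, where $G=PM$ or $G=P'$. In both cases $G$ is observable from one node. The values of that node of the first block at times $t,t+h,t+2h,\ldots$ determine $\xvec^{(1)}(t)$, which is a known bijective image of $\xvec^{(1-t)}(0)$. Taking $t\in\llbracket0,h-1\rrbracket$ recovers all blocks.
\end{proof}

\begin{theorem}\label{thm:single}
\begin{itemize}
\item[(a)] For $K\geq4$ and every positive multiple $n$ of $K$, there is an $n$-node $K$-LT network with $m^\star=1$.
\item[(b)] For $K\in\{3,5,7\}$ and every positive multiple $n$ of $K+1$, there is an $n$-node $K$-LT network with nonzero weights $\pm1$, thresholds $0$, and $m^\star=1$.
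\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $M$ exchange the two states $\pm(1,-1,\ldots,-1)\in\{\pm1\}^K$ and fix all others, and let $P$ be the right cyclic shift. Proposition~3 of \cite{Sun26} and its proof show that, for $K\geq4$, $PM$ is a $K$-LT network observable from one node. Since $M^{-1}=M$, Proposition~\ref{prop:ring} applies.

(b) Let $\chi$ be the quadratic character of $\mathbb F_K$. The Paley conference matrix $Q$ is indexed by $\mathbb F_K\cup\{\infty\}$ and has entries $Q_{ij}=\chi(j-i)$, $Q_{\infty j}=1$, $Q_{i\infty}=\chi(-1)$, and $Q_{\infty\infty}=0$. It satisfies $Q^\tp Q=KI$ and $Q^\tp=\chi(-1)Q$. Put $M(\xvec)=\sgn(Q\xvec)$. Then
\begin{equation}\label{eq:inverse}
\xvec=\sgn(Q^\tp M(\xvec)).
\end{equation}
This identity is due to Nikonov and Litvinenko \cite{NL}; we include a short verification.

Write $\svec=Q\xvec$ and $\uvec=\sgn(\svec)$. The entries of $\svec$ are odd, and $\|\svec\|^2=K(K+1)$. If $|s_a|=K$ for some $a$, the other entries are $\pm1$. Then $[Q^\tp\uvec]_j=Kx_j-(K-1)u_aQ_{aj}$, which gives (\ref{eq:inverse}). For $K=3$ there is no other case. For $K=5$, the only other pattern of moduli is $(3,3,3,1,1,1)$. For $K=7$, at most one entry has modulus at least $5$, because the sum or difference of two rows of $Q$ has $\ell_1$ norm $8$. Each entry has modulus at least $5$ at exactly $32$ of the $256$ states, so every state has one such entry. The only other pattern is therefore $(5,3,3,3,1,1,1,1)$. In these two remaining cases, $\|\svec\|_1$ is the maximum of $\|Q\,\cdot\|_1=\|Q^\tp\cdot\|_1$ over all states. Hence equality holds in $\|Q^\tp\uvec\|_1\geq\xvec\cdot Q^\tp\uvec=\|\svec\|_1$. As the entries of $Q^\tp\uvec$ are nonzero, (\ref{eq:inverse}) follows.

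Thus $M^{-1}=\pm M$. Define $[P\xvec]_i=x_{i+1}$ for $i\in\mathbb F_K$ and $[P\xvec]_\infty=x_\infty$. Then $P$ commutes with $M$. Observe node $0$ of $PM$. Up to a known sign, $y(t)$ equals $x_{t\bmod K}(0)$ for even $t$ and $M_{t\bmod K}(\xvec(0))$ for odd $t$. Since $K$ is odd, the first $2K$ outputs give $x_i(0)$ and $M_i(\xvec(0))$ for all $i\in\mathbb F_K$. Since $Q_{\infty\infty}=0$, (\ref{eq:inverse}) then gives $x_\infty(0)$. Proposition~\ref{prop:ring} completes the proof.
\end{proof}

\section{Linear Threshold Networks with Few Observation Nodes}\label{sec:few}
In this section, $F$ is an arbitrary LT network and $\uvec=F(\xvec)$. We define its \emph{entropy loss} $\delta$ and its \emph{Chow matrix} $A$ by
\[
\delta=\delta(F)=1-\frac{H(\uvec)}{n},\qquad A_{ij}=\E[u_ix_j].
\]

\subsection{Entropy Loss and the Chow Matrix}
The first proposition is the entropy argument of \cite{Sun24}. It is the only place in this section where observability is used.

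\begin{proposition}\label{prop:entropy}
If $m$ observation nodes identify all but a fraction $\beta$ of the initial states, then $\delta\leq m/n+\beta$. In particular, $\delta\leq m^\star(F)/n$.
\end{proposition}
\begin{proof}
The pair $(\yvec(0),\uvec)$ determines the output sequence, so an identified state shares this pair with no other state. Hence $H(\xvec\mid\yvec(0),\uvec)\leq\beta n$, and $n=H(\xvec)\leq m+H(\uvec)+\beta n$.
\end{proof}

We recall two standard facts; see \cite{ODonnell} for background. Let $g:\mathbb R\to[-1,1]$ be nondecreasing and $f=g(s_i)$. Then $\partial_jf$ has constant sign, so $\E|\partial_jf|=|\E[fx_j]|$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_{j=1}^n\bigl(\E|\partial_jf|\bigr)^2\leq1.
\end{equation}
In particular, each row of $A$ has norm at most $1$. Second, $|w_{ij}|\geq|w_{ik}|$ implies $|A_{ij}|\geq|A_{ik}|$. Indeed, after making the weights nonnegative by sign changes, exchanging $x_j$ and $x_k$ shows that $\E[u_i(x_j-x_k)]\geq0$. Therefore
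\begin{equation}\label{eq:rank}
|A_{ij}|\leq r_{ij}^{-1/2}.
\end{equation}

Next, we bound the effect of pruning in terms of $A$.

\begin{proposition}\label{prop:prune}
Let $G$ be obtained from $F$ by deleting, at each node $i$, the inputs in a set $D_i$. Then
\[
\Pr[F_i\neq G_i]^2\leq\sum_{j\in D_i}A_{ij}^2,\qquad
\dist(F,G)^2\leq\frac1n\sum_{i}\sum_{j\in D_i}A_{ij}^2.
\]
\end{proposition}
\begin{proof}
Let $S=\sum_{j\in D_i}w_{ij}x_j$. We may assume that $S$ is not identically zero, and rescale so that $\E S^2=1$. Since $\E S^4\leq3$, H\"older's inequality gives $\E|S|\geq1/\sqrt3$.

Fix the inputs outside $D_i$, and let $h=s_i-S$. The event $\mathcal E=\{F_i\neq G_i\}$ is $\{S\geq|h|\}$ if $h<0$, and $\{S<-h\}$ if $h\geq0$. Since $G_i$ is now constant and $S$ is symmetric,
\[
\E[F_iS]=2\E[|S|1_{\mathcal E}]\geq2\Pr[\mathcal E]\,\E|S|\geq\Pr[\mathcal E].
\]
Averaging over the fixed inputs gives $\Pr[F_i\neq G_i]\leq\sum_{j\in D_i}w_{ij}A_{ij}$. Both claims follow from the Cauchy--Schwarz inequality.
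\end{proof}

We use Marton's transportation inequality \cite{Marton} in the following form. A random vector in $\{\pm1\}^n$ with entropy $n-D$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{nD\ln2/2}$.

\begin{proposition}\label{prop:couple}
\begin{itemize}
\item[(a)] Let $Z$ be any function of $\xvec$. On an extension of the probability space, there is a uniform vector $\eta\in\{\pm1\}^n$, independent of $Z$, such that
\[
\E\|\uvec-\eta\|^2\leq3n\sqrt{\delta+H(Z)/n}.
\]
\item[(b)] We can write $A=A^0+A^1$ with $\|A^0\|_{\rm op}\leq2$ and $\|A^1\|_F^2\leq12n\sqrt\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Apply Marton's inequality to the law of $\uvec$ given each value of $Z$. The resulting $\eta$ is uniform given $Z$. Now use $H(\uvec\mid Z)\geq n-\delta n-H(Z)$, Jensen's inequality, and the fact that $\|\uvec-\eta\|^2$ is four times the Hamming distance.

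(b) Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $A$ with singular value above $2$. Put $A^1=\Pi A$ and $A^0=A-A^1$. Then $\|A^0\|_{\rm op}\leq2$ and $\rank\Pi\leq\|A^1\|_F^2/4$. Since $A^1=\E[(\Pi\uvec)\xvec^\tp]$, Bessel's inequality and (a), with $Z$ constant, give
\[
\|A^1\|_F\leq(\E\|\Pi\uvec\|^2)^{1/2}\leq\sqrt{\rank\Pi}+(\E\|\uvec-\eta\|^2)^{1/2}
\leq\tfrac12\|A^1\|_F+(3n\sqrt\delta)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Weak Connections}
Define
\[
\mu(J)=\frac1n\sum_{(i,j):\,r_{ij}>J}A_{ij}^2.
\]
This quantity lies in $[0,1]$ and is nonincreasing in $J$. By Proposition~\ref{prop:prune}, our task is to show that it is small.

The idea is as follows. Form a linear combination $\xi_j$ of the next states of the nodes that depend weakly on $x_j$. If $\uvec$ is nearly uniform, then $\xi_j$ is nearly Gaussian. On the other hand, flipping $x_j$ moves $\xi_j$ by an amount that is essentially determined by the nodes close to their thresholds. These nodes are rare, so we can condition on them at little cost in entropy. A Gaussian variable would then have an independent two-valued summand, which is impossible because its characteristic function has no zeros.

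The summand corresponds to the Onsager reaction term of spin glass theory \cite{TAP}, and the last step is an elementary case of Cram\'er's theorem \cite{Cramer}. Splitting the sorted weights and applying anti-concentration is a familiar technique for a single threshold function \cite{Servedio,DS}. We need Erd\H os's form of the Littlewood--Offord inequality \cite{Erdos}: if at least $J$ components of $\wvec$ have modulus at least $1$, then $\wvec\cdot\xvec$ lies in a given open interval of length $2$ with probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}\leq J^{-1/2}$.

We first treat the case where a gap separates the strong connections from the weak ones.

\begin{proposition}\label{prop:gap}
For every $\varepsilon\in(0,1]$ there is $\gamma\in(0,1)$ with the following property. For every integer $J_1\geq1$ there are an integer $J_2>J_1$ and $\delta_0>0$ such that every LT network with
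\[
\delta\leq\delta_0\quad\text{and}\quad\mu(J_1)-\mu(J_2)\leq\gamma
\]
satisfies $\mu(J_2)\leq\varepsilon$.
\end{proposition}
\begin{proof}
Put $a=\varepsilon/6$, and choose $\gamma>0$ so small that $\sqrt\gamma\leq a/2$ and
\begin{equation}\label{eq:gamma}
3\sqrt\gamma+3\bigl(11a^{-1}e^{\pi^2/a^2}\gamma^{1/4}\bigr)^{1/2}\leq\varepsilon/2.
\end{equation}
Given $J_1$, put $\lambda=\sqrt{\gamma/J_1}$ and $J_2=\kappa^4$, where $\kappa\geq4$ is an integer with $\kappa^{-2}\leq\lambda/2$. Below, $o(1)$ denotes a quantity that tends to zero as $\kappa\to\infty$ and $\delta_0\to0$, for fixed $\gamma$ and $J_1$, uniformly in $n$ and $F$. We take $\kappa$ large enough and $\delta_0$ small enough to absorb these quantities where indicated.

\textbf{Step 1: A test matrix.}
Let $T_{ij}=A_{ij}$ if $r_{ij}>J_2$, and $T_{ij}=0$ otherwise. Thus $\langle T,A\rangle=\|T\|_F^2=n\mu(J_2)$. Take $A^0,A^1$ from Proposition~\ref{prop:couple}(b), and obtain $B$ from $A^0$ by replacing each entry of modulus above $\lambda$ by zero.

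The rows and columns of $A^0$ have norm at most $2$. Hence the absolute row and column sums of $A^0-B$ are at most $4/\lambda$, and so is its operator norm. Therefore
\begin{equation}\label{eq:B}
|B_{ij}|\leq\lambda,\qquad\sum_iB_{ij}^2\leq4,\qquad\|B\|_{\rm op}\leq2+4/\lambda.
\end{equation}
We compare $B$ with $T$ in three ranges.
\begin{itemize}
\item The entries with $r_{ij}\leq J_1$ contribute at most $nJ_1\lambda^2=\gamma n$ to $\|B-T\|_F^2$.
\item If $J_1<r_{ij}\leq J_2$, then $(B_{ij}-T_{ij})^2\leq2A_{ij}^2+2(A^1_{ij})^2$.
\item If $r_{ij}>J_2$, then $|B_{ij}-T_{ij}|\leq|A^1_{ij}|$. This is an equality if $|A^0_{ij}|\leq\lambda$. Otherwise, (\ref{eq:rank}) gives $|A_{ij}|\leq\lambda/2\leq|A^1_{ij}|$.
\end{itemize}
Using the hypothesis on $\mu$, we obtain
\begin{equation}\label{eq:BT}
\|B-T\|_F^2\leq3\gamma n+2\|A^1\|_F^2\leq(3\gamma+o(1))n\leq4\gamma n.
\end{equation}

\textbf{Step 2: Smoothing the update functions.}
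If node $i$ has at most $J_2$ nonzero weights, then row $i$ of $T$ vanishes, and we put $f_i=u_i$ and $Z_i=0$. For every other node, multiply $s_i$ by a positive constant so that the weight in position $J_2$ has modulus $1$. This does not change $F$. The Littlewood--Offord inequality gives
\[
\Pr[|s_i|<\kappa]\leq2\kappa J_2^{-1/2}=2/\kappa.
\]
Let $g(s)=\sin(\pi s/(2\kappa))$ for $|s|\leq\kappa$, and $g(s)=\sgn(s)$ otherwise. Then $0\leq g'\leq2/\kappa$, and $g'$ is $(3/\kappa^2)$-Lipschitz. Put
\[
f_i=g(s_i),\qquad Z_i=\kappa^{-2}\lfloor\kappa^2g'(s_i)\rfloor.
\]
Unless $|s_i|<\kappa$, we have $f_i=u_i$ and $Z_i=0$. Moreover, $Z_i$ takes at most $2\kappa+1$ values, so $H(Z_i)=O(\kappa^{-1}\log\kappa)$. For $\fvec=(f_1,\ldots,f_n)$ and $Z=(Z_1,\ldots,Z_n)$, it follows that
\begin{equation}\label{eq:smooth}
\E\|\fvec-\uvec\|^2=o(1)\,n,\qquad H(Z)=o(1)\,n.
\end{equation}

Suppose that $T_{ij}\neq0$, so that $|w_{ij}|\leq1$. By the mean value theorem, $\partial_jf_i=w_{ij}g'(s')$ for some $s'$ with $|s'-s_i|\leq2$. We have $|g'(s')-Z_i|\leq7/\kappa^2$, and both terms vanish if $|s_i|\geq\kappa+2$. Let $\tilde f_i=\max(-1,\min(1,s_i/(2\kappa)))$. If $|s_i|<\kappa+2$, then $\partial_j\tilde f_i=w_{ij}/(2\kappa)$, because $\kappa+4\leq2\kappa$. Hence, at every state,
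\begin{equation}\label{eq:deriv}
|\partial_jf_i-w_{ij}Z_i|\leq\frac{14}{\kappa}\,|\partial_j\tilde f_i|\qquad\text{whenever }T_{ij}\neq0.
\end{equation}

\textbf{Step 3: The response to one input.}
Take $\eta$ from Proposition~\ref{prop:couple}(a) for this $Z$, and define
\[
\xi_j=\sum_iB_{ij}f_i,\qquad\Delta_j=\partial_j\xi_j,\qquad
\zeta_j=\sum_iB_{ij}\eta_i,\qquad d_j=\sum_iT_{ij}w_{ij}Z_i.
\]
Note that $d_j$ is a function of $Z$. We write $\overline\E$ and $\overline\Pr$ for expectation and probability when $j\in\llbracket1,n\rrbracket$ is also chosen uniformly and independently.

By (\ref{eq:B}), (\ref{eq:smooth}), and Proposition~\ref{prop:couple}(a),
\begin{equation}\label{eq:xi}
\overline\E(\xi_j-\zeta_j)^2\leq\frac1n\|B\|_{\rm op}^2\,\E\|\fvec-\eta\|^2=o(1)\leq\gamma.
\end{equation}
We can write $\xi_j=R_j+x_j\Delta_j$, where neither $R_j$ nor $\Delta_j$ depends on $x_j$. Since $\E\zeta_j^2\leq4$,
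\begin{equation}\label{eq:second}
\overline\E\Delta_j^2\leq\overline\E\xi_j^2\leq9.
\end{equation}
Next, apply (\ref{eq:deriv}), the Cauchy--Schwarz inequality, (\ref{eq:bessel}) for $f_i$ and $\tilde f_i$, and (\ref{eq:BT}):
\begin{eqnarray}
\overline\E|\Delta_j-d_j|&\leq&\frac1n\sum_{i,j}|B_{ij}-T_{ij}|\,\E|\partial_jf_i|
+\frac{14}{\kappa n}\sum_{i,j}|T_{ij}|\,\E|\partial_j\tilde f_i|\nonumber\\
&\leq&2\sqrt\gamma+14/\kappa\ \leq\ 3\sqrt\gamma.\label{eq:Dd}
\end{eqnarray}
Finally, let $\hat A=\E[\fvec\xvec^\tp]$. Bessel's inequality gives $\|\hat A\|_F^2\leq n$ and $\|\hat A-A\|_F^2\leq\E\|\fvec-\uvec\|^2$. Therefore
\begin{equation}\label{eq:mean}
\overline\E\Delta_j=\frac{\langle T,A\rangle+\langle B-T,\hat A\rangle+\langle T,\hat A-A\rangle}{n}
\geq\mu(J_2)-2\sqrt\gamma-o(1)\geq\mu(J_2)-3\sqrt\gamma.
\end{equation}

\textbf{Step 4: The response is small.}
Let $\psi(v)$ be $0$ for $v\leq a$, $1$ for $v\geq2a$, and linear in between. Put
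\[
\Phi(z,v)=\psi(v)\cos\frac{\pi z}{2v},
\]
with $\Phi(z,v)=0$ for $v\leq a$. When $\Delta_j>a$, flipping $x_j$ leaves $\Delta_j$ unchanged and changes $\pi\xi_j/(2\Delta_j)$ by $\pm\pi$. Hence
\begin{equation}\label{eq:zero}
\E\,\Phi(\xi_j,\Delta_j)=0.
\end{equation}
On the other hand, $\eta$ is uniform given $Z$. If $d_j>a$, then $|\pi B_{ij}/(2d_j)|\leq1$, because $\lambda\leq\sqrt\gamma\leq a/2$. Since $\cos z\geq e^{-z^2}$ on $[-1,1]$, (\ref{eq:B}) gives
\begin{equation}\label{eq:positive}
\E[\Phi(\zeta_j,d_j)\mid Z]=\psi(d_j)\prod_i\cos\frac{\pi B_{ij}}{2d_j}\geq\psi(d_j)\,e^{-\pi^2/a^2}.
\end{equation}
If $d_j\leq a$, the two ends of (\ref{eq:positive}) are zero.

The function $\Phi$ is bounded by $1$, is $(2/a)$-Lipschitz in $z$, and is $(2(1+|z|)/a^2)$-Lipschitz in $v$. Using $\min(1,q)\leq\sqrt q$, we get
\[
|\Phi(\xi_j,\Delta_j)-\Phi(\zeta_j,d_j)|\leq\frac2a|\xi_j-\zeta_j|+\frac2a\sqrt{(1+|\zeta_j|)\,|\Delta_j-d_j|}.
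\]
By (\ref{eq:xi}), (\ref{eq:Dd}), and $\E(1+|\zeta_j|)\leq3$, the average of the right-hand side is at most $8\gamma^{1/4}/a$. Comparing (\ref{eq:zero}) with (\ref{eq:positive}) yields
\[
\overline\Pr[d_j\geq2a]\leq\overline\E\,\psi(d_j)\leq8a^{-1}e^{\pi^2/a^2}\gamma^{1/4}.
\]
By (\ref{eq:Dd}) and Markov's inequality, $\overline\Pr[\Delta_j>3a]\leq11a^{-1}e^{\pi^2/a^2}\gamma^{1/4}$. Now (\ref{eq:mean}), (\ref{eq:second}), and (\ref{eq:gamma}) give
\[
\mu(J_2)\leq3\sqrt\gamma+\overline\E\Delta_j\leq3\sqrt\gamma+3a+3\,\overline\Pr[\Delta_j>3a]^{1/2}\leq\varepsilon.\qedhere
\]
\end{proof}

Because $\gamma$ does not depend on $J_1$, the gap assumption can be removed.

\begin{proposition}\label{prop:tail}
For every $\varepsilon\in(0,1]$ there are an integer $J\geq1$ and $c>0$ such that every LT network with $\delta\leq c$ satisfies $\mu(J)\leq\varepsilon$.
\end{proposition}
\begin{proof}
Take $\gamma$ from Proposition~\ref{prop:gap}, and put $N=\lceil1/\gamma\rceil$ and $L_0=1$. For $k\in\llbracket1,N\rrbracket$, let $L_k$ and $\delta_k$ be the values of $J_2$ and $\delta_0$ obtained for $J_1=L_{k-1}$. Set $J=L_N$ and $c=\min_k\delta_k$. For any network, the $N$ differences $\mu(L_{k-1})-\mu(L_k)$ sum to at most $1$, so one of them is at most $\gamma$. If $\delta\leq c$, then $\mu(J)\leq\mu(L_k)\leq\varepsilon$ for this $k$.
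\end{proof}

\subsection{Pruning to Bounded Degree}
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$ there are an integer $J$ and $c>0$ such that the following holds for every $n$ and every $n$-node LT network $F$ with $m^\star(F)\leq cn$, or more generally with $\delta(F)\leq c$.
\begin{itemize}
\item[(a)] $\dist(F,F^{(J)})\leq\varepsilon$.
\item[(b)] There is a pruning $G$ of $F$ with all indegrees and outdegrees at most $J$ such that $\dist(F,G)\leq\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:tail} with $\varepsilon^2/3$ to obtain $J_0$ and $c_0$. Put $J=\lceil24J_0/\varepsilon^2\rceil$ and $c=\min(c_0,(\varepsilon^2/72)^2)$. By Proposition~\ref{prop:entropy}, either hypothesis gives $\delta\leq c$. By Proposition~\ref{prop:prune},
\[
\dist(F,F^{(J)})^2\leq\mu(J)\leq\mu(J_0)\leq\varepsilon^2/3,
\]
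which proves (a).

At most $J_0n/J$ nodes have outdegree above $J$ in $F^{(J_0)}$. Obtain $G$ from $F^{(J_0)}$ by deleting all connections that leave these nodes. By Proposition~\ref{prop:couple}(b), the squared norms of the corresponding columns of $A$ sum to at most $8J_0n/J+24n\sqrt\delta$. Proposition~\ref{prop:prune} now gives
\[
\dist(F,G)^2\leq\mu(J_0)+8J_0/J+24\sqrt\delta\leq\varepsilon^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:sharp}
The bound $J$ must grow as $\varepsilon\to0$. The networks in Theorem~\ref{thm:single}(a) are arbitrarily large, and they are at distance at least $2^{-K}$ from every network with all indegrees below $K$. Hence $J\geq\log_2(1/\varepsilon)-1$ for $\varepsilon<1/16$. The value of $J$ given by our proof is far larger.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} fails for general BNs. XOR networks of large indegree can be observable from one node \cite{Sun24}, and a parity function differs from every function of fewer variables on half of all states. On the other hand, the theorem does not need the outputs to be node states. Proposition~\ref{prop:entropy} holds for any $m$ Boolean output functions.
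\end{remark}

\section{Linear Threshold Networks without Dominant Weights}\label{sec:regular}
Node $i$ is called \emph{$\tau$-regular} if $\wvec_i\neq\mathbf 0$ and $\max_j|w_{ij}|\leq\tau\|\wvec_i\|$. For example, a node with $K$ inputs of weight $\pm1$ is $K^{-1/2}$-regular. We first derive a general lower bound.

\begin{theorem}\label{thm:regular}
For every $\rho\in(0,1]$ there are $\tau,c>0$ such that every $n$-node LT network with at least $\rho n$ $\tau$-regular nodes satisfies $m^\star>cn$. Moreover, more than $cn/2$ observation nodes are needed even to identify all but a fraction $c/2$ of the initial states.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:tail} with $\varepsilon=\rho/100$ to obtain $J$ and $c$, and decrease $c$ so that $c\leq\rho/12$. Choose $\tau$ with $16J\tau^2\leq1/32$. By Proposition~\ref{prop:entropy}, it suffices to show that $\delta>c$. Suppose that $\delta\leq c$.

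Let $q_i=\min(\Pr[u_i=1],\Pr[u_i=-1])$. If $q_i<1/4$, then $H(u_i)<5/6$. By subadditivity of entropy, at most $6\delta n\leq\rho n/2$ nodes have $q_i<1/4$. Thus at least $\rho n/2$ nodes are $\tau$-regular and have $q_i\geq1/4$.

Consider such a node, scaled so that $\|\wvec_i\|=1$. Deleting all its inputs in Proposition~\ref{prop:prune} gives $\sum_jA_{ij}^2\geq q_i^2\geq1/16$. Flipping one input can change $u_i$ only if $|s_i|\leq2\tau$. By the Berry--Esseen theorem, the distribution function of $\wvec_i\cdot\xvec$ is within $\sum_j|w_{ij}|^3\leq\tau$ of the standard normal one. Hence
\[
|A_{ij}|\leq\Pr[|s_i|\leq2\tau]\leq\frac{4\tau}{\sqrt{2\pi}}+2\tau\leq4\tau,
\]
and $\sum_{j:\,r_{ij}>J}A_{ij}^2\geq1/16-16J\tau^2\geq1/32$. It follows that $\mu(J)\geq\rho/64$, which contradicts $\mu(J)\leq\rho/100$.
\end{proof}

\begin{remark}
Taking $\rho=1$ gives absolute constants $K_0$ and $c>0$ with the following property. If the nonzero weights of each node agree in modulus within a factor $\Lambda$, and each node has at least $K_0\Lambda^2$ of them, then $m^\star>cn$. The signs, thresholds, and wiring are arbitrary. Theorem~\ref{thm:single}(b) shows that $K_0>7$, and that $\tau<1/\sqrt7$ in Theorem~\ref{thm:regular}.
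\end{remark}

Next, we give best-case upper bounds. The construction quantizes random linear measurements at several scales. As in compressed sensing with saturation \cite{Laska}, it tolerates a small fraction of measurements that fall out of range.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] For $K\geq2$ and $n\geq CK(\ln K)^{3/2}$, there is an $n$-node $K$-LT network with nonzero weights $\pm1$ and
\[
m^\star\leq n-\frac{n}{C(\ln K)^{3/2}}.
\]
\item[(b)] For all sufficiently large $n$, there is an $n$-node $K$-LT network with nonzero weights $\pm1$ and $K\geq n/C$ in which at most $(1-1/C)n$ observation nodes identify all but a fraction $C/\ln n$ of the initial states.
\end{itemize}
\end{proposition}
\begin{proof}
For each power of two $r\in\llbracket1,K\rrbracket$, let $V_r$ be the set of vectors in $\{0,\pm1\}^K$ whose support size lies in $[r,2r)$. Then $\ln|V_r|=O(r\ln(2K/r))$. Let $W_r$ be a uniformly random sign matrix with $K$ columns and $k_r=\lceil C_1r\ln(2K/r)\rceil$ rows.

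For $\vvec\in V_r$, the Paley--Zygmund inequality shows that each row $\wvec$ satisfies $|\wvec\cdot\vvec|\geq\sqrt r/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than $k_r/8$ rows do so with probability at most $e^{-k_r/128}$. Also, $\E\|W_r\|_{\rm op}=O(\sqrt{k_r}+\sqrt K)$ \cite[Section~4.4]{Vershynin}. Hence, for suitable absolute constants $C_1,C_2$, we can fix $W_r$ so that $\|W_r\|_{\rm op}\leq C_2\sqrt K$ and every $\vvec\in V_r$ has at least $k_r/8$ such rows.

Given a range $R_r$, take the functions $\sgn(\wvec\cdot\xvec-\theta)$, where $\wvec$ is a row of $W_r$ and $\theta$ is an integer multiple of $\sqrt r$ with $|\theta|\leq R_r+\sqrt r$. There are at most $k_r(2R_r/\sqrt r+3)$ of them. We discard the constant ones; the others depend on all $K$ inputs.

Call $\xvec\in\{\pm1\}^K$ \emph{good} if, for every $r$, fewer than $k_r/8$ rows of $W_r$ satisfy $|\wvec\cdot\xvec|>R_r$. Let $\xvec$ be good and $\xvec'\neq\xvec$, and choose $r$ with $(\xvec-\xvec')/2\in V_r$. Some row satisfies both $|\wvec\cdot\xvec|\leq R_r$ and $|\wvec\cdot\xvec-\wvec\cdot\xvec'|\geq\sqrt r$. Thus one of the functions separates $\xvec$ from $\xvec'$.

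Form a block with $K$ unobserved nodes and one observation node for each of these functions, applied to the unobserved nodes. Update the unobserved nodes by any nonconstant threshold functions with $K$ weights $\pm1$. The outputs at $t=0,1$ identify every initial state of the block whose unobserved part is good. Nodes outside the blocks are updated in the same arbitrary way and are observed.

(a) Let $R_r=3C_2K/\sqrt{k_r}$. Since $\|W_r\xvec\|\leq C_2K$, every $\xvec$ is good. A block has
\[
K+\sum_rO\bigl(K\sqrt{\ln(2K/r)}\bigr)=O\bigl(K(\ln K)^{3/2}\bigr)
\]
nodes. Using as many disjoint blocks as possible proves the claim.

(b) Let $R_r=5\sqrt K$. A block now has $K+\sum_rO(\sqrt{rK}\ln(2K/r))\leq C_3K$ nodes. A point $\xvec$ is good if $\|W_r\xvec\|^2\leq2k_rK$ for every $r$. The variable $\|W_r\xvec\|^2$ has mean $k_rK$ and variance at most $2\|W_r^\tp W_r\|_F^2\leq2C_2^2k_rK^2$. By Chebyshev's inequality, the fraction of points that are not good is at most $\sum_r2C_2^2/k_r=O(1/\ln K)$. One block with $K=\lfloor n/C_3\rfloor$ proves the claim.
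\end{proof}

Thus, if only almost all initial states have to be identified, the best-case fraction of observation nodes for large $\tau$-regular networks is bounded away from both $0$ and $1$, uniformly for small $\tau$.

\section{Conclusion}\label{sec:conclusion}
This paper studied how the number of observation nodes constrains the connections of a linear threshold network. One observation node is compatible with arbitrarily large indegree, and also with equally weighted inputs when the indegree is $3$, $5$, or $7$. However, every network that is observable from a sufficiently small fraction of its nodes is close, for one update of a uniformly random state, to a pruning of bounded degree. In particular, networks whose nodes all sum sufficiently many inputs of comparable strength need linearly many observation nodes, whatever their wiring.

Two quantitative questions remain open. The first is the true growth of $J$ in Theorem~\ref{thm:main}, for which Remark~\ref{rem:sharp} gives a logarithmic lower bound. The second is whether exact observability of $\tau$-regular networks requires a fraction of the nodes that tends to $1$ as $\tau\to0$. By Proposition~\ref{prop:upper}(a), any such convergence is at most polylogarithmic in $1/\tau$.

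\end{document}
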